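\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\TV}{TV}

\title{Windings of a corner of the unitary Brownian motion: from Gauss to Cauchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Z_t$ be the upper-left $m\times m$ corner of a Brownian motion on $U(d)$, so that $Z_t^*Z_t$ is a Hermitian Jacobi process. We determine the large size law of the winding of $\det Z_t$ around the origin. If the motion starts at the identity and $\theta=m/d$ stays away from $0$ and $1$, a phase transition occurs at time $t_c=\log((1-\theta)/\theta)/(1-2\theta)$. The winding is Gaussian of order one before $t_c$ and Cauchy of order $d$ afterwards. More precisely, it is approximated in total variation, uniformly in time, by a sum of independent Gaussian and Cauchy variables with explicit parameters. For all sizes and all starting points with an invertible corner, we also prove a finite time version of Spitzer's law with an error bound. As a by-product, we compute the logarithmic moment of the free Jacobi process associated with one projection.
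\end{abstract}

\maketitle
\tableofcontents

\section{Introduction, reminder and main results}

\subsection{The Hermitian and free Jacobi processes}
Let $B$ be a $d\times d$ Hermitian Brownian motion whose entries have variance $t/d$, and let
\begin{equation*}
\dd U_t=i\,\dd B_t\,U_t-\tfrac12U_t\,\dd t,
\end{equation*}
where $U_0\in U(d)$ is deterministic. For $1\le m<d$, we denote by $Z_t$ the upper-left $m\times m$ corner of $U_t$ and put
\begin{equation*}
J_t:=Z_t^*Z_t,\qquad \theta:=m/d,\qquad \kappa:=|1-2\theta|.
\end{equation*}
Thus $J$ is the Hermitian Jacobi process of a square corner. If $U_0=I$ and $m/d\to\theta$, the mean spectral distribution of $J_t$ converges to the distribution $\mu_t^{(1,\theta)}$ of the free Jacobi process (\cite{Bia}, \cite{Dem}). This measure was identified for $\theta=1/2$ in \cite{DHH}, and its Lebesgue decomposition was found for all parameters in \cite{Ham}.

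Starting from the expansion over hooks of \cite{DHS}, Demni and Hamdi \cite{DH} computed the large size limit of the moments of $J_t$, for rectangular corners as well. Each limit is a polynomial in $t$ and $e^{-t}$, so no single moment detects the time at which the spectrum reaches the origin. Here we study the determinant, which does detect it. Its phase even changes its order of magnitude and its limiting law at that time.

\subsection{Windings}
Assume $\det Z_0\ne0$. Then $\det Z_t$ never vanishes, and we denote by $\Theta_t$ the increment over $[0,t]$ of its continuous argument. Spitzer \cite{Spi} proved that the winding of planar Brownian motion has a Cauchy limit in large time, and this is the prototype of many limit theorems (see \cite{PY}). Baudoin and Wang \cite{BW} proved the analogue for $\Theta$: in our normalization, for \emph{fixed} $m,d$ and $t\to\infty$, the variable $\Theta_t/t$ converges to a Cauchy law with scale $m(d-m)/(2d)$. Determinant windings on other Hermitian symmetric spaces of fixed dimension are studied in \cite{BR} and \cite{Cpt}. We know of no earlier limit theorem for $\Theta_t$ in the regime of the free Jacobi process, where $t$ is fixed and $m,d\to\infty$.

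\subsection{Main results}
Let $\cV(v,a)$ be the law with characteristic function $u\mapsto e^{-vu^2/2-a|u|}$. It is the convolution of a Gaussian law and a Cauchy law, and is known as a Voigt law. We write $\TV$ for the total variation distance. Set
\begin{equation*}
t_c:=\frac2\kappa\artanh\kappa=\frac{1}{1-2\theta}\log\frac{1-\theta}{\theta},\qquad
\mathcal I(\xi):=\frac{1+\xi}2\log(1+\xi)+\frac{1-\xi}2\log(1-\xi),
\end{equation*}
and
\begin{align}
\sigma(t)&:=\max_{\kappa\le\xi\le1}\Big\{\frac t8(\xi^2-\kappa^2)-\frac12\big(\mathcal I(\xi)-\mathcal I(\kappa)\big)\Big\},&& t\ge0,\label{Sigma}\\
v(t)&:=\frac12\log\frac{\sinh(\kappa t_c/2)}{\sinh(\kappa(t_c-t)/2)}-\frac t4,&& 0\le t<t_c.\label{Var}
\end{align}
All formulas are extended to $\kappa=0$ by continuity. The derivative in $\xi$ of the expression maximized in \eqref{Sigma} is $t\xi/4-\frac12\artanh\xi$. Hence $\sigma$ vanishes on $[0,t_c]$. For $t>t_c$ it is positive, and the maximizer is the root $\xi\in(\kappa,1)$ of $\xi=\tanh(t\xi/2)$.

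\begin{teo}\label{Main}
Let $U_0=I$ and put $v_d(t):=v(\min(t,t_c-d^{-1/2}))$. For every $\varepsilon\in(0,1/2)$,
\begin{equation*}
\lim_{d\to\infty}\ \sup_{\varepsilon\le m/d\le1-\varepsilon}\ \sup_{t>0}\ \TV\Big(\Theta_t,\ \cV\big(\theta t+v_d(t),\,d\sigma(t)\big)\Big)=0.
\end{equation*}
\end{teo}

The three regimes contained in this statement also hold for processes. Put
\begin{equation*}
X_t:=\log|\det Z_t|+\frac{d\theta(1-\theta)}2\,t.
\end{equation*}
Let $W_1,W_2$ be standard Brownian motions, $\mathcal C$ a standard Cauchy process and $\mathcal N$ a standard Gaussian variable, all independent.

\begin{cor}\label{Proc}
Let $U_0=I$ and $m/d\to\theta\in(0,1)$. The following limits hold for finite-dimensional distributions.
\begin{enumerate}
\item $(X_t,\Theta_t)_{t<t_c}\to\big(W_1(v(t)),W_2(\theta t+v(t))\big)_{t<t_c}$.
\item Let $\ell_0:=d^{-1/2}(\log d)^{1/4}$, and let $t_c$ be evaluated at $m/d$. Then
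\begin{equation*}
\Big(\frac{\Theta_{t_c+u\ell_0}}{\sqrt{\log d}}\Big)_{u\in\mathbb R}\to\Big(\frac{\mathcal N}2+\mathcal C(c_\theta u_+^2)\Big)_{u\in\mathbb R},\qquad
\frac1{c_\theta}:=32\sum_{k\ge1}\frac{k\,\kappa^{2k-2}}{2k+1}.
\end{equation*}
\item $(\Theta_t/d)_{t\ge0}\to(\mathcal C(\sigma(t)))_{t\ge0}$.
\end{enumerate}
\end{cor}

The Cauchy regime comes from a bound which needs no assumption on the sizes and allows other starting points. Define
\begin{equation*}
a(t):=\frac12\log\E\,e^{2(X_t-X_0)}=\frac12\log\frac{\E\det J_t}{\det J_0}+\frac{m(d-m)}{2d}\,t.
\end{equation*}

\begin{teo}\label{Spitzer}
There is a universal constant $C$ with the following property. For all $1\le m<d$, all $U_0$ with $\det Z_0\ne0$, and all $t>0$ such that $a=a(t)\ge2$,
\begin{equation*}
\TV\big(\Theta_t,\cV(\theta t,a)\big)\le\frac Ca\,\log^{3/2}\Big(\frac{da}{\min(t,1)}\Big).
\end{equation*}
\end{teo}

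For fixed sizes and $t\to\infty$, this gives the theorem of Baudoin and Wang with a rate. Our computations also yield an explicit formula for the free Jacobi process at every $\theta$.

\begin{cor}\label{Log}
For all $\theta\in(0,1)$ and $t>0$,
\begin{equation*}
\int_0^1\log x\ \mu_t^{(1,\theta)}(\dd x)=-(1-\theta)t+\frac2\theta\,\sigma(t).
\end{equation*}
\end{cor}

The mechanism of the transition is the following. The processes $X$ and $\Theta$ are local martingales which run at almost the same clock. After $t_c$, the running maximum of $X$ is deterministic at leading order and equal to $d\sigma(t)$. The clock is then forced to be the time that a Brownian motion needs to reach this level, and a second Brownian motion read at that time is a Cauchy variable. Near $t_c$, the increment of the maximum has to be located with an error $o(\sqrt{\log d})$, which is smaller than the fluctuations of $X$.

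Several ingredients come from earlier work. The comparison of a clock with hitting times is the classical approach to Spitzer's law (see \cite{PY}), and Lemma \ref{Skew} is a form of the skew-product decomposition of \cite{BW}. Hamilton--Jacobi equations for regularized determinants were used in \cite{DHK}. The control of spectral observables along characteristics is a known technique (see \cite{HL}, and \cite{AL} for the unitary Brownian motion). The birth and death chain of Section 3 appears in \cite{BPS}, where its generating function is compared, for $\theta=1/2$, with that of the Jacobi process. The variational problem \eqref{Sigma} is the one that governs hard-core bosons on the complete graph (\cite{Tot}, \cite{Pen}). For $\theta=1/2$, the value $t_c=2$ corresponds through \cite{DHH} to the closing of the spectral gap of the free unitary Brownian motion \cite{Bia2}, which is related to the Curie--Weiss model in \cite{Kab}.

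Section 2 reduces the problem to the study of the clock. Section 3 compares $\E\log\det J_t$ with $\log\E\det J_t$. Theorems \ref{Spitzer} and \ref{Main} are proved in Sections 4 and 5, and the corollaries in Section 6. The last section lists open questions.

\section{The clock of the winding}

Write the first $m$ columns of $U$ as $\binom ZY$, so that $Y^*Y=I-J$, and split $B$ into blocks accordingly. Then
\begin{equation}\label{SDEZ}
\dd Z=i(\dd B^{11}Z+\dd B^{12}Y)-\tfrac12Z\,\dd t.
\end{equation}
Let $\mathcal G$ be the $\sigma$-field generated by the spectra of the matrices $J_s$, $s\ge0$.

\begin{lem}\label{Skew}
Almost surely, $\det Z_t\ne0$ for all $t$. The process $X$ is a continuous local martingale with bracket
\begin{equation*}
\tau_t:=\frac1{2d}\int_0^t\tr(J_s^{-1}-I)\,\dd s.
\end{equation*}
Conditionally on $\mathcal G$, $\Theta$ is a centered Gaussian process with independent increments and variance $\theta t+\tau_t$.
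\end{lem}

\begin{proof}
Before the first zero of $\det Z$, It\^o's formula and \eqref{SDEZ} give
\begin{equation*}
\dd\log\det Z=i\tr(\dd B^{11})+i\tr(\dd B^{12}YZ^{-1})-\frac{m(d-m)}{2d}\,\dd t.
\end{equation*}
Hence $X$ and $\Theta$ are local martingales with brackets $\tau_t$ and $\theta t+\tau_t$. A continuous local martingale cannot tend to $-\infty$, so $\det Z$ has no zero.

Call a function on $U(d)$ radial if it is bi-invariant under $U(m)\times U(d-m)$. By the cosine-sine decomposition, this means that it depends only on the spectrum of $J$. In particular, radial functions are invariant under the isometry $U\mapsto\overline U$. If $f$ is smooth and radial, then $\langle\nabla f,\nabla\arg\det Z\rangle$ is radial and changes sign under this isometry, so it vanishes. The heat semigroup preserves smooth radial functions. Therefore, if $\Psi=\prod_jf_j(U_{t_j})$ with the $f_j$ smooth and radial, the martingale closed by $\Psi$ is orthogonal to $\Theta$.

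Let $u$ be a compactly supported step function, and let $\zeta_n$ be the first time at which $\tau$ reaches $n$. The process
\begin{equation*}
\mathcal E_t=\exp\Big(i\int_0^{t\wedge\zeta_n}u\,\dd\Theta+\frac12\int_0^{t\wedge\zeta_n}u^2\,\dd\langle\Theta\rangle\Big)
\end{equation*}
is a bounded martingale, and orthogonality gives $\E(\Psi\mathcal E_\infty)=\E\Psi$. Thus $\E(\mathcal E_\infty\mid\mathcal G)=1$. Both $\zeta_n$ and $\langle\Theta\rangle$ are $\mathcal G$-measurable, so we may move the second factor of $\mathcal E_\infty$ to the other side and let $n\to\infty$.
\end{proof}

By the Dambis--Dubins--Schwarz theorem, $X_t-X_0=W(\tau_t)$, where $W$ is a Brownian motion in a filtration for which each $\tau_t$ is a stopping time. Let $H_a$ be the hitting time of $a\ge0$ by $W$. It has the law of $a^2/\mathcal N^2$, and a centered Gaussian variable with random variance $v+H_a$ has law $\cV(v,a)$.

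Comparing densities shows that two centered Gaussian laws with variances $\alpha\le\beta$ are at distance at most $1-\alpha/\beta$. The same bound holds for two Cauchy laws with scales $\alpha\le\beta$. Consequently, for $v\ge0$ and any random variable $H$ on our probability space with the law of $H_a$,
\begin{equation}\label{TV1}
\TV\big(\Theta_t,\cV(\theta t+v,a)\big)\le\E\,\frac{|\tau_t-v-H|}{\theta t+\max(\tau_t,v+H)}.
\end{equation}
Since $\E(1/H_a)=a^{-2}$, we also have
\begin{equation}\label{TV2}
\TV\big(\cV(u,a),\cV(u+v,a')\big)\le\frac v{a^2}+\frac{|a-a'|}{\max(a,a')}.
\end{equation}
Finally, $e^{2X}$ is a local submartingale which is bounded on bounded time intervals. It is therefore a submartingale, so $a(t)\ge0$, and Doob's inequality reads
\begin{equation}\label{Doob}
\PP\Big(\sup_{s\le t}X_s-X_0\ge a(t)+x\Big)\le e^{-2x},\qquad x\ge0.
\end{equation}

\section{The regularized determinant and the Bernoulli--Laplace urn}

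Let $x_1,\dots,x_m$ be the eigenvalues of $J_t$. For $z\in[0,1]$, put
\begin{equation*}
R:=(J_t+z(I-J_t))^{-1},\qquad\alpha_i:=\frac{1-x_i}{x_i},\qquad b_i:=\frac{\alpha_i}{1+z\alpha_i}.
\end{equation*}
The matrices $R(I-J)$, $RJ$ and $R$ have eigenvalues $b_i$, $1-zb_i$ and $1+(1-z)b_i$ respectively. With a prime denoting $\partial_z$, define
\begin{gather*}
F_t(z):=-\frac12\log\det R+\frac{d\theta(1-\theta)}2\,t=X_t+\frac12\sum_i\log(1+z\alpha_i),\\
G_t(z):=\frac2dF_t'(z)=\frac1d\sum_ib_i,\qquad K_t(z):=-G_t'(z)=\frac1d\sum_ib_i^2.
\end{gather*}
From \eqref{SDEZ} we get $\dd J=\dd S+(\theta I-J)\dd t$, where $\dd S=i(Z^*\dd B^{12}Y-Y^*\dd B^{21}Z)$. For a real function $f$, the bracket of $\int\tr(f(J)\dd S)$ grows at the rate
\begin{equation}\label{Bracket}
\frac2d\sum_if(x_i)^2x_i(1-x_i).
\end{equation}

\begin{lem}\label{Ito}
For $z\in[0,1]$,
\begin{equation}\label{HJ}
\dd F_t(z)=\frac d2\,\cH(z,G_t(z))\,\dd t+\frac{1-z}2\tr(R\,\dd S),
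\end{equation}
where
\begin{equation*}
\cH(z,G):=z(1-z)^2G^2+z(1-z)G+z\theta(1-\theta)=z\Big[\Big((1-z)G+\frac12\Big)^2-\frac{\kappa^2}4\Big].
\end{equation*}
\end{lem}

\begin{proof}
We have $\tr(R\,\dd S\,R\,\dd S)=\frac2d\tr(RJ)\tr(R(I-J))\,\dd t$. The drift of $-\log\det R$ is therefore
\begin{equation*}
(1-z)\tr\big(R(\theta I-J)\big)-\frac{(1-z)^2}d\tr(RJ)\tr\big(R(I-J)\big).
\end{equation*}
Substituting $\tr(R(I-J))=dG$ and $\tr(RJ)=d(\theta-zG)$ turns it into $d\,[\cH(z,G)-\theta(1-\theta)]$.
\end{proof}

As $F_t(z)$ is a smooth function of $(t,J_t,z)$, we may differentiate \eqref{HJ} in $z$. We may also replace $z$ by an adapted $C^1$ path $z_t$, which adds $\frac d2G_t(z_t)\dot z_t$ to the drift.

\begin{pro}\label{Urn}
Let $p_t(z):=\E\det(J_t+z(I-J_t))$.
\begin{enumerate}
\item All the zeros of the polynomial $p_t$ are real and nonpositive.
\item The function $t\mapsto t^{-m}\,\E\det J_t$ is nonincreasing.
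\item If $U_0=I$, then $|a(t)-d\sigma(t)|\le C\log d$ for all $t$, with a universal constant $C$.
\end{enumerate}
\end{pro}

\begin{proof}
By \eqref{Bracket}, the bracket of $2F(z)$ grows at the rate $2(1-z)^2(G+zG')$. It\^o's formula for $e^{2F}$ then gives
\begin{equation}\label{PDE}
\partial_tp=\frac{(1-z)^2}d(zp''+p')+z(1-z)p'-d\theta(1-\theta)(1-z)p.
\end{equation}
The operator on the right sends $z^k$ to
\begin{equation*}
\frac{k^2}d(z^{k-1}-z^k)+\frac{(m-k)(d-m-k)}d(z^{k+1}-z^k).
\end{equation*}
Thus $p_t$ is the generating function of the Bernoulli--Laplace chain. This chain counts the particles outside $\{1,\dots,m\}$ in the symmetric exclusion process with $m$ particles on $\{1,\dots,d\}$ and all jump rates equal to $1/d$. By the Cauchy--Binet formula, we may start that process from the determinantal measure given by the squared moduli of the maximal minors of $\binom{Z_0}{Y_0}$.

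(1) Determinantal measures with a Hermitian kernel are strongly Rayleigh, which means that their multivariate generating polynomial has no zero with all variables in the upper half-plane. Symmetric exclusion preserves this property. Both facts are proved in \cite{BBL}. Specializing the variables to $1$ or $z$ shows that $p_t$ is real-rooted, and its coefficients are nonnegative.

(2) The function $\E\det J_t=p_t(0)$ is a mixture of the transition probabilities from $k$ to $0$, with $k\le m$. Each of these is the convolution of $k$ densities of passage times from $j$ to $j-1$ with the return probability at $0$. Each of the $k+1$ factors is a multiple of a return probability of a reversible, possibly killed, chain. It is thus nonincreasing by the spectral theorem. Rescaling the integration variables by $t$ shows that the convolution is $t^k$ times a nonincreasing function.

(3) The chain now starts at $0$. Its spectral decomposition \cite{DS} gives
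\begin{equation*}
\E\det J_t=\binom dm^{-1}\sum_{k=0}^{\min(m,d-m)}\frac{d+1-2k}{d+1-k}\binom dk\,e^{-k(d+1-k)t/d}.
\end{equation*}
The exponents are those attached in \cite{DH} to the column hooks $(1^k)$. With $\xi_k=1-2k/d\in[\kappa,1]$, we have
\begin{equation*}
\frac1{d+1}\le\binom dk2^{-d}e^{d\mathcal I(\xi_k)}\le1,\qquad
d\theta(1-\theta)-\frac{k(d+1-k)}d=\frac d4(\xi_k^2-\kappa^2)-\frac kd.
\end{equation*}
Hence $0\le a(t)\le d\sigma(t)+\log(d+1)$, which settles the case $t\le t_c$. For $t>t_c$, let $\xi$ be the maximizer in \eqref{Sigma} and keep only the term $k=\lfloor d(1-\xi)/2\rfloor$. Then $\xi\le\xi_k\le\xi+2/d$, so that $d(\mathcal I(\xi_k)-\mathcal I(\xi))\le1+\log d$. Moreover $kt/d\le(1-\xi)\artanh(\xi)/\xi\le1$. The lower bound follows.
\end{proof}

The next estimate says that Jensen's inequality loses very little, even at the singular point $z=0$.

\begin{pro}\label{Gap}
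For every $U_0$ with $\det Z_0\ne0$ and every $t>0$,
\begin{equation*}
\E(X_t-X_0)\ge a(t)-\frac14\log\frac{d^2}{\min(t,1)}-3.
\end{equation*}
\end{pro}

\begin{proof}
Let $\widehat F_s(z)=\frac12\log\E e^{2F_s(z)}$ and $\widehat G=\frac2d\widehat F'$. By Proposition \ref{Urn}(1), $\widehat G\ge0$ and $\widehat G'\le0$. Hence \eqref{PDE} gives
\begin{equation*}
\partial_s\widehat F=\frac d2\cH(z,\widehat G)+\frac{(1-z)^2}2(\widehat G+z\widehat G')\le\frac d2\cH(z,\widehat G)+\frac{\cH_G(z,\widehat G)}{4z},
\end{equation*}
where subscripts on $\cH$ denote partial derivatives. Put $\delta=\min(t,1)/d$ and $z_*=\delta/d$. On $[0,t-\delta]$, solve the equation $\dot z_s=-\cH_G(z_s,\widehat G_s(z_s))$ backwards from $z_{t-\delta}=z_*$. The solution is deterministic and stays in $[z_*,1]$, so the stochastic integral in \eqref{HJ} has mean zero. Since $\cH$ is convex in $G$,
\begin{equation*}
\frac{\dd}{\dd s}\big[\widehat F_s(z_s)-\E F_s(z_s)\big]\le-\frac{\dot z_s}{4z_s}.
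\end{equation*}
As $\widehat F_0=F_0$, we obtain
\begin{equation*}
\E F_{t-\delta}(z_*)\ge\widehat F_{t-\delta}(z_*)-\tfrac14\log(1/z_*)\ge\widehat F_{t-\delta}(0)-\tfrac14\log(1/z_*).
\end{equation*}

On $[t-\delta,t]$, let $\sqrt{z_s}$ decrease linearly from $\sqrt{z_*}$ to $\sqrt z$, where $0<z<z_*$. Its speed $c$ is at most $\sqrt{z_*}/\delta$. Since $z_s\le1/2$, the drift of $F_s(z_s)$ is at least
\begin{equation*}
\frac d2\Big(\frac{z_sG^2}4-2c\sqrt{z_s}\,G\Big)\ge-2dc^2.
\end{equation*}
Thus $\E F_t(z)\ge\E F_{t-\delta}(z_*)-2$. By monotone convergence as $z\downarrow0$, the same bound holds for $\E X_t$.

Finally, Proposition \ref{Urn}(2) gives
\begin{equation*}
\widehat F_t(0)-\widehat F_{t-\delta}(0)\le\frac m2\log\frac t{t-\delta}+\frac{d\delta}8\le1,
\end{equation*}
and $\widehat F_t(0)=X_0+a(t)$.
\end{proof}

\section{The Cauchy law: proof of Theorem \ref{Spitzer}}

Put
\begin{equation*}
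b=\log\frac{da}{\min(t,1)},\qquad a'=a+\log a,\qquad r=(a'-W(\tau_t))_+.
\end{equation*}
By \eqref{Doob}, $\E(W(\tau_t)-a')_+\le1$. Together with Proposition \ref{Gap}, this gives $\E r\le Cb$. Consider the event
\begin{equation*}
\Omega=\Big\{\sup_{u\le\tau_t}W(u)<a',\quad\tau_t\ge\frac{a^2}{16\log a}\Big\}.
\end{equation*}
If $r\le a/2$, then $\tau_t\ge H_{a/2}$. Therefore
\begin{equation*}
\PP(\Omega^c)\le a^{-2}+\PP(r>a/2)+\PP\big(|\mathcal N|>2\sqrt{\log a}\big)\le Cb/a.
\end{equation*}
Apply the strong Markov property at $\tau_t$. On $\Omega$, the difference $H_{a'}-\tau_t$ is the hitting time of $r$ by an independent Brownian motion. This time exceeds $s$ with conditional probability at most $r/\sqrt s$. Hence
\begin{equation*}
\E\Big[\mathbf 1_\Omega\min\Big(1,\frac{H_{a'}-\tau_t}{\tau_t}\Big)\Big]\le\E\Big[\mathbf 1_\Omega\frac{2r}{\sqrt{\tau_t}}\Big]\le\frac{Cb\sqrt{\log a}}a.
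\end{equation*}
By \eqref{TV1}, $\TV(\Theta_t,\cV(\theta t,a'))\le Cb^{3/2}/a$. By \eqref{TV2}, replacing $a'$ with $a$ costs at most $(\log a)/a$. \qed

\section{The transition: proof of Theorem \ref{Main}}

In this section $U_0=I$, $\varepsilon\le\theta\le1-\varepsilon$ and $d\to\infty$. The parameters may depend on $d$, and until the last paragraph all times lie in a fixed bounded interval. The constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\varepsilon$ and on this interval. For random quantities, $o(\cdot)$ refers to convergence in probability. An event holds with high probability if its probability tends to one. We set
\begin{equation*}
\delta_0:=d^{-1/2}(\log d)^{1/8},\qquad t_0:=t_c-\delta_0.
\end{equation*}
There are three steps:
\begin{enumerate}
\item Follow the random characteristics of \eqref{HJ} until they come close to $z=0$.
\item Show that the clock is asymptotically deterministic up to time $t_0$.
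\item Show that its increment after $t_0$ is asymptotically a Brownian hitting time.
\end{enumerate}

\subsection{First step}
Given $z_0\in(0,1)$, let $z_s$ be the solution of the random equation $\dot z_s=-\cH_G(z_s,G_s(z_s))$. It is adapted, decreasing and positive. From now on $G$, $K$, $R$ and $b_i$ are evaluated at $(s,z_s)$. Put
\begin{equation*}
\rho_s:=(1-z_s)G+\frac12,\qquad w_s:=\sqrt{\frac{z_s}{1-z_s}},\qquad y_s:=\rho_sw_s,\qquad N_s:=\int_0^s\frac{1-z}2\tr(R\,\dd S).
\end{equation*}
Since $J_0=I$, we have $F_0=G_0=K_0=0$ and $y_0=w_0/2$.

\begin{lem}\label{Char}
There is a local martingale $\eta$, with $\eta_0=0$ and $\dd\langle\eta\rangle\le4d^{-2}(1+K)\,\dd s$, such that
\begin{equation}\label{System}
\dot w=-y,\qquad\dd y=-w\,\frac{y^2+\kappa^2/4}{1+w^2}\,\dd s+\dd\eta.
\end{equation}
Moreover,
\begin{equation}\label{Action}
F_s(z_s)=N_s+\frac d2\int_0^s\cL(w_u,y_u)\,\dd u,\qquad\cL(w,y):=\frac{wy-y^2-\kappa^2w^2/4}{1+w^2},
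\end{equation}
and for all $T,\Lambda>0$,
\begin{equation}\label{Outlier}
\PP\Big(\sup_{s\le T}z_s^2K\ge\Lambda z_0^2\Big)\le e^{5T}/\Lambda.
\end{equation}
\end{lem}

\begin{proof}
We have $\cH_G=2z(1-z)\rho$, which gives $\dot w=-\rho w$. Also $\cH-G\cH_G=z(\rho-\rho^2-\kappa^2/4)=\cL(w,y)$, which gives \eqref{Action}.

Differentiate \eqref{HJ} once and use $\partial_z[(1-z)R]=-R^2$. Along the characteristic,
\begin{equation*}
\dd G=\cH_z\,\dd s-\frac1d\tr(R^2\dd S),\qquad\cH_z=\rho^2-\frac{\kappa^2}4-2z\rho G.
\end{equation*}
The drift of $\rho$ is thus $(1-z)(\rho^2-\kappa^2/4)$, and \eqref{System} follows with $\dd\eta=-d^{-1}w(1-z)\tr(R^2\dd S)$. By \eqref{Bracket} and the inequality $zb_i\le1$, the bracket of $\eta$ grows at a rate at most
\begin{equation*}
\frac{2z}{d^3}\sum_ib_i(1+b_i)^2\le\frac4{d^2}(1+K).
\end{equation*}

Differentiating \eqref{HJ} twice, we find that the drift of $z^2K$ equals
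\begin{equation*}
z^2\Big[-\cH_{zz}+2\Big(\cH_{zG}-\frac{\cH_G}z\Big)K-\cH_{GG}K^2\Big].
\end{equation*}
The last two terms are nonpositive, because $\cH_G/z$ decreases in $z$ and $\cH$ is convex in $G$. By the Cauchy--Schwarz inequality $G^2\le K$, so
\begin{equation*}
-\cH_{zz}=(4-6z)G^2+2G\le5K+1.
\end{equation*}
Hence $e^{-5s}(z_s^2K+z_0^2)$ is a nonnegative local supermartingale which starts at $z_0^2$. This proves \eqref{Outlier}.
\end{proof}

Without noise, the system can be solved explicitly. For $T>t_c$, let $\xi\in(\kappa,1)$ be the root of $\xi=\tanh(T\xi/2)$, and choose
\begin{equation*}
w_0^2=\frac{\xi^2-\kappa^2}{1-\xi^2}.
\end{equation*}
We say that the characteristic with this initial value is \emph{aimed at} $T$. When $\eta=0$, the ratio $(y^2+\kappa^2/4)/(1+w^2)$ is constant and equal to $\xi^2/4$. The solution of \eqref{System} is then
\begin{equation}\label{Det}
\bar w_s=\frac{\sqrt{\xi^2-\kappa^2}}\xi\sinh\frac{\xi(T-s)}2,\qquad\bar y_s=\frac{\sqrt{\xi^2-\kappa^2}}2\cosh\frac{\xi(T-s)}2.
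\end{equation}
Along this solution,
\begin{equation*}
\cL(\bar w,\bar y)=\frac{\bar w\bar y}{1+\bar w^2}-\frac{\xi^2+\kappa^2}4+\frac{\kappa^2}{2(1+\bar w^2)}.
\end{equation*}
The first term has integral $\frac12\log\frac{1-\kappa^2}{1-\xi^2}$ over $[0,T]$. The substitution $u=\tanh(\xi(T-s)/2)$ gives $\int_0^T(1+\bar w^2)^{-1}\dd s=t_c$. Using $\mathcal I(\xi)=\xi\artanh\xi+\frac12\log(1-\xi^2)$, we conclude that
\begin{equation}\label{Total}
\frac12\int_0^T\cL(\bar w_s,\bar y_s)\,\dd s=\sigma(T).
\end{equation}
Note also that
\begin{equation}\label{Series}
T=2\sum_{k\ge0}\frac{\xi^{2k}}{2k+1},\qquad\sigma'(T)=\frac{\xi^2-\kappa^2}8.
\end{equation}
It follows from \eqref{Det} and \eqref{Series} that, for $0\le s\le T$,
\begin{equation}\label{Sizes}
w_0^2\asymp\sigma'(T)\asymp T-t_c,\qquad\bar w_s\asymp w_0(T-s),\qquad\bar y_s\asymp w_0,\qquad|\cL(\bar w_s,\bar y_s)|\le Cw_0^2.
\end{equation}

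\begin{lem}\label{Stab}
Consider the characteristic aimed at $T$. Let $\delta\in(0,1]$ satisfy $d^2(T-t_c)\delta^3\to\infty$. Then, uniformly in $s\le T-\delta$,
\begin{equation*}
\frac{w_s}{\bar w_s}=1+o(1),\qquad\frac{y_s}{\bar y_s}=1+o(1),\qquad F_s(z_s)=N_s+\frac d2\int_0^s\cL(\bar w_u,\bar y_u)\,\dd u+o(dw_0^2\delta).
\end{equation*}
\end{lem}

\begin{proof}
Fix $\Lambda\ge1$. Let $\zeta$ be the minimum of $T-\delta$ and of the first time at which one of the inequalities
\begin{equation*}
z_s^2K\ge\Lambda z_0^2,\qquad w_s\le\bar w_s/2,\qquad|y_s-\bar y_s|\ge w_0
\end{equation*}
holds. Before $\zeta$ we have $K\le\Lambda(w_0/w_s)^4\le C\Lambda(T-s)^{-4}$. Hence $\E\eta_{s\wedge\zeta}^2\le C\Lambda d^{-2}(T-s)^{-3}$. Our assumption means that $dw_0\delta^{3/2}\to\infty$, so Doob's inequality and integration in $s$ give
\begin{equation*}
\E\sup_{s\le\zeta}|\eta_s|\le\frac{C\sqrt\Lambda}{d\delta^{3/2}}=o(w_0),\qquad
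\E\int_0^\zeta|\eta_s|\,\dd s\le\frac{C\sqrt\Lambda}{d\delta^{1/2}}=o(w_0\delta).
\end{equation*}
Before $\zeta$, both solutions lie in a region $|w|+|y|\le Cw_0$, on which the vector field of \eqref{System} has a bounded Lipschitz constant. The quantity $e=|w-\bar w|+|y-\eta-\bar y|$ therefore satisfies $e_s\le C\int_0^s(e+|\eta|)$. By Gronwall's lemma, $\sup_{s\le\zeta}e_s=o(w_0\delta)$.

In view of \eqref{Sizes}, this proves the first two assertions up to time $\zeta$. The third follows from \eqref{Action}, because the gradient of $\cL$ is $O(w_0)$ in the same region. By continuity, the probability that the second or the third stopping condition is met at time $\zeta$ tends to zero. The first has probability at most $C/\Lambda$ by \eqref{Outlier}, and $\Lambda$ is arbitrary.
\end{proof}

\subsection{Second step}

\begin{pro}\label{Before}
Uniformly in $0<t\le t_0$, we have $\tau_t=v(t)+o(t+v(t))$. In particular, $\tau_{t_0}=(\frac14+o(1))\log d$.
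\end{pro}

\begin{proof}
Aim at $T=t_c+1/(d\delta_0)$ and take $\delta=\delta_0$. Lemma \ref{Stab} applies on $[0,t_0]$, since $d\delta_0^2\to\infty$. Moreover $dz_0^2\le C/(d\delta_0^2)\to0$. By \eqref{Outlier},
\begin{equation*}
\sup_{s\le t_0}\max_i\,(z_sb_i)^2\le\sup_{s\le t_0}dz_s^2K=o(1).
\end{equation*}
As $\alpha_i=b_i/(1-z_sb_i)$, it follows that $G_s(0)=(1+o(1))G_s(z_s)$. Therefore, uniformly in $s\le t_0$,
\begin{equation*}
2\dot\tau_s+\frac12=G_s(0)+\frac12=(1+o(1))\frac{y_s}{w_s}=(1+o(1))\,\frac\xi2\coth\frac{\xi(T-s)}2.
\end{equation*}
Since $\xi-\kappa\to0$ and $T-t_c=o(\delta_0)$, we may replace $(\xi,T)$ with $(\kappa,t_c)$ in the last expression. It then becomes $(1+o(1))(2v'(s)+\frac12)$, and we integrate in $s$. The last assertion follows from
\begin{equation}\label{Blow}
v(t_c-\delta)=\tfrac12\log(1/\delta)+O(1),\qquad0<\delta\le1.\qedhere
\end{equation}
\end{proof}

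\subsection{Third step}
Let $H'_a$, $a\ge0$, be the hitting times of the Brownian motion $W(\tau_{t_0}+\cdot)-W(\tau_{t_0})$.

\begin{pro}\label{Window}
Let $t=t_d\ge t_0$ satisfy $d\sigma(t)\le\log^2d$. Then
\begin{equation*}
\tau_t=\tfrac14\log d+H'_{d\sigma(t)}+o\big(d^2\sigma(t)^2+\log d\big).
\end{equation*}
\end{pro}

\begin{proof}
Put $\ell=\max(t-t_c,\ell_0)$, $A=d\ell^2$ and $\delta=d^{-1/2}$. By \eqref{Sizes},
\begin{equation*}
A\asymp d\sigma(t)+\sqrt{\log d},\qquad\ell\le C\delta\log d,\qquad\delta\le\delta_0=o(\ell),
\end{equation*}
and $\sigma$ is $C\ell$-Lipschitz on $[0,t_c+2\ell]$. We claim that
\begin{equation}\label{Max}
\sup_{t_0\le s\le t}(X_s-X_{t_0})=d\sigma(t)+o(A).
\end{equation}

Fix $n\ge1$ and let $T_j=t_c+j\ell/n$ for $1\le j\le n+1$. Consider the characteristic aimed at one of the $T_j$. Lemma \ref{Stab} applies, since $d^2\ell\delta^3=\sqrt A\to\infty$. With high probability, it gives
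\begin{equation}\label{IntRho}
\int_0^s\rho_u\,\dd u=\log\frac{w_0}{w_s}=\frac12\log d+O(\log\log d),\qquad t_0\le s\le T_j-\delta.
\end{equation}

\emph{Comparison of $N$ with $X$.} By \eqref{HJ} at $z=0$, we have $\dd X=\frac12\tr(J^{-1}\dd S)$. Put $\gamma_i=(1-z)(1-zb_i)\in[0,1]$, so that $d^{-1}\sum_i\alpha_i\gamma_i=\rho-\frac12$. By \eqref{Bracket},
\begin{align*}
\dd\langle N\rangle&=\frac1{2d}\sum_i\alpha_i\gamma_i^2\,\dd s\le\frac12\Big(\rho-\frac12\Big)\dd s,\\
\dd\langle X-N\rangle&=\frac1{2d}\sum_i\alpha_i(1-\gamma_i)^2\,\dd s\le\dd\tau-\frac12\Big(\rho-\frac12\Big)\dd s.
\end{align*}
Proposition \ref{Before} and \eqref{IntRho} show that $\langle X-N\rangle_{t_0}$ and $\langle N\rangle_{T_j-\delta}-\langle N\rangle_{t_0}$ are both $o(\log d)$. Hence $N_s-X_{t_0}=o(\sqrt{\log d})$, uniformly on $[t_0,T_j-\delta]$. Combining this with Lemma \ref{Stab}, \eqref{Total} and \eqref{Sizes}, we obtain, uniformly on the same interval,
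\begin{equation}\label{Key}
\big|F_s(z_s)-X_{t_0}-d\sigma(T_j)\big|\le Cd\ell\,(T_j-s)+o(A).
\end{equation}

\emph{Upper bound.} For large $d$, every $s\in[t_0,t]$ satisfies $\delta\le T_j-s\le2\ell/n$ for some $j$. Since $X_s\le F_s(z_s)$, we deduce from \eqref{Key} that the left side of \eqref{Max} is at most $d\sigma(t)+CA/n+o(A)$. In particular, with high probability,
\begin{equation}\label{Crude}
\tau_t-\tau_{t_0}\le H'_{CA}\le A^3.
\end{equation}

\emph{Lower bound.} If $t<T_1$, then $d\sigma(t)\le CA/n$, and it is enough to note that the supremum is nonnegative. Otherwise, take the largest $j$ with $T_j\le t$. By \eqref{Crude}, with high probability there is a time $s\in[T_j-2\delta,T_j-\delta]$ at which $\sum_i\alpha_i\le2dA^3/\delta$. At that time, Lemma \ref{Stab} gives $w_s\le C\delta\sqrt\ell$ and $y_s\le C\sqrt\ell$. Since $d\ell\delta=\sqrt A$,
\begin{equation*}
\max_iz_s\alpha_i\le CA^{7/2},\qquad\sum_i\frac{z_s\alpha_i}{1+z_s\alpha_i}=dz_sG\le dw_sy_s\le C\sqrt A.
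\end{equation*}
The inequality $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$, valid for $x\ge0$, now yields
\begin{equation*}
F_s(z_s)-X_s=\frac12\sum_i\log(1+z_s\alpha_i)\le C\sqrt A\log A.
\end{equation*}
By \eqref{Key}, $X_s-X_{t_0}\ge d\sigma(t)-CA/n-o(A)$. As $n$ is arbitrary, \eqref{Max} is proved.

It follows that, for each $\beta>0$ and with high probability, $\tau_t-\tau_{t_0}$ lies between $H'_{(d\sigma(t)-\beta A)_+}$ and $H'_{d\sigma(t)+\beta A}$. So does $H'_{d\sigma(t)}$. The difference of the two bounds is stochastically smaller than $4\beta^2A^2H_1$. Hence $\tau_t-\tau_{t_0}=H'_{d\sigma(t)}+o(A^2)$, and Proposition \ref{Before} completes the proof.
\end{proof}

We can now finish the proof of Theorem \ref{Main}. It suffices to consider a sequence of sizes and times which stays in one of the following three cases.
\begin{itemize}
\item If $t\le t_0$, then $v_d(t)=v(t)\ge0$. We apply \eqref{TV1} with $a=0$, and Proposition \ref{Before}.
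\item If $t>t_0$ and $d\sigma(t)\le\log^2d$, then $v_d(t)\sim\frac14\log d$ by \eqref{Blow}. The ratio of $d^2\sigma(t)^2+\log d$ to $v_d(t)+H'_{d\sigma(t)}$ is therefore tight. We apply \eqref{TV1} with $H=H'_{d\sigma(t)}$, and Proposition \ref{Window}.
\item If $d\sigma(t)>\log^2d$, then $t>t_c\ge2$, and $a(t)\sim d\sigma(t)$ by Proposition \ref{Urn}(3). The bound of Theorem \ref{Spitzer} tends to zero. Since $v_d(t)=O(\log d)$, we conclude with \eqref{TV2}. No upper bound on $t$ is used here. \qed
\end{itemize}

\section{Limiting processes and the logarithmic moment}

\begin{proof}[Proof of Corollary \ref{Proc}]
By Lemma \ref{Skew}, it is enough to find the joint limits of the clocks. Assertion (1) follows from Proposition \ref{Before}, because $X_t=W(\tau_t)$ is $\mathcal G$-measurable.

For (2), formula \eqref{Series} shows that $\sigma(t)\sim c_\theta(t-t_c)^2$ as $t\downarrow t_c$, locally uniformly in $\theta$. Apply Proposition \ref{Before} for $u<0$ and Proposition \ref{Window} for $u\ge0$. By Brownian scaling, the variables $\tau_{t_c+u\ell_0}/\log d$ converge jointly in law to $\frac14+H_{c_\theta u_+^2}$. An independent Brownian motion evaluated at the times $(H_a)_{a\ge0}$ is a standard Cauchy process, whence (2).

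For (3), fix $t>0$. By \eqref{Doob} and Propositions \ref{Urn}(3) and \ref{Gap}, we have $\sup_{s\le t}X_s=d\sigma(t)+o(d)$. As at the end of the proof of Proposition \ref{Window}, this implies $\tau_t=H_{d\sigma(t)}+o(d^2)$. We conclude by scaling again.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Log}]
Let $m/d\to\theta$ and fix $T>\max(t,t_c)$. Apply Lemma \ref{Stab} with $\delta=\min(1,T-t)$. Then $z_t$ converges in probability to $\bar z_t=\bar w_t^2/(1+\bar w_t^2)>0$, and $\langle N\rangle_t\le\frac12\log(w_0/w_t)$ is tight. Near $\bar z_t$, the functions $F_t/d$ are bounded and Lipschitz, with deterministic bounds. Hence $F_t(\bar z_t)/d$ converges in $L^1$ to $\frac12\int_0^t\cL(\bar w_s,\bar y_s)\,\dd s$. Taking expectations gives
\begin{equation*}
\frac\theta2\int_0^1\log\big(x+\bar z_t(1-x)\big)\,\mu_t^{(1,\theta)}(\dd x)+\frac{\theta(1-\theta)}2\,t=\frac12\int_0^t\cL(\bar w_s,\bar y_s)\,\dd s.
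\end{equation*}
Let $T\downarrow\max(t,t_c)$. By \eqref{Total} and \eqref{Sizes}, $\bar z_t\to0$ and the right side tends to $\sigma(t)$. Monotone convergence on the left side gives the formula.
\end{proof}

\section{Further perspectives}

We have left three questions open. The first is the joint law of the windings of several nested corners. If their sizes are macroscopically different, we expect the limiting Cauchy processes to be independent.

The second concerns other starting points. Theorem \ref{Spitzer} covers their Cauchy regime, but we proved the description of the transition only for $U_0=I$. In general, it should depend on the behaviour of the spectrum of $J_0$ near the origin.

The third is the large rank limit of the determinant windings on $Sp(n)/U(n)$ and $SO(2n)/U(n)$. There the analogue of \eqref{HJ} should contain a second order term, which the argument of Section 5 would have to absorb.

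\end{document}
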